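\documentclass{amsart}

\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ch}{\mathcal{C}}
\renewcommand{\leq}{\leqslant}
\DeclareMathOperator{\Der}{Der}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\tr}{tr}

\title{Aligning diagonalizable derivations of complex tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note gives a short proof of the theorem of Brooksbank, Kassabov, and Wilson
on the uniqueness of the sparsity patterns detected by derivations of a
finite-dimensional complex tensor. The essential claim is that two diagonalizable
derivations $D$ and $E$ commute after one of them is conjugated. We show that each
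is conjugate, under an automorphism of the tensor, to a polynomial in a single
operator $D+tE$. The proof uses linear algebra, the inverse function theorem, and
the substitution $t\mapsto 1/t$. It needs no structure theory of Lie algebras or
algebraic groups.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Our subject is the uniqueness of the sparsity patterns that derivations find in a
tensor. Throughout, a \emph{tensor} $\Gamma$ is a multilinear form
$\langle\Gamma\mid u_1,\ldots,u_\ell\rangle$ on finite-dimensional complex vector
spaces $U_1,\ldots,U_\ell$, its \emph{modes}. A \emph{derivation} of $\Gamma$ is a
tuple $D=(D_1,\ldots,D_\ell)$ of operators on the modes such that, for all
$u_a\in U_a$,
\begin{align}
\label{eq:der}
\sum_{a=1}^{\ell}\langle\Gamma\mid u_1,\ldots,D_au_a,\ldots,u_\ell\rangle&=0.
\end{align}
We call $D$ \emph{diagonalizable} if every $D_a$ is. In that case the eigenspaces
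cut $\Gamma$ into blocks, and a block vanishes unless its $\ell$ eigenvalues sum to
zero. Brooksbank, Kassabov, and Wilson~\cite{BKW} built their \emph{chiseling}
algorithms on this observation, and Vannieuwenhoven~\cite{Van} has adapted the
method to skew-symmetric tensors.

\subsection*{The uniqueness theorem}
Chiseling begins by choosing a derivation, and \cite[Theorem~9.2]{BKW} controls the
effect of that choice. It says that the diagonalizable and nilpotent parts of a
derivation are derivations. It also says that, given diagonalizable derivations $D$
and $E$, some conjugate of $E$ is a derivation that can be diagonalized together
with $D$. We prove both assertions in Theorem~\ref{thm:unique}, with the added
precision that the conjugating tuple preserves $\Gamma$.

\subsection*{Conjugacy theorems}
The difficulty lies in the second assertion. In~\cite{BKW} it is deduced from the
conjugacy of Cartan subalgebras \cite[Chapter~IX, Theorem~3]{Jac}. It also follows,
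with the added precision, from the conjugacy of maximal tori in a linear algebraic
group \cite[\S11]{Borel}, which is the usual route to such results for gradings of
algebras \cite{EK,HKMT}. Our contribution is therefore the proof and not the
statement.

The standard proofs of these conjugacy theorems need considerable preparation. For
tori one uses Borel's fixed point theorem and the structure of solvable groups. For
Cartan subalgebras one first develops regular elements and weight decompositions.
One then uses either the theorem that a dominant polynomial map has a dense open
set in its image, following Chevalley \cite[Chapter~IX]{Jac}, or a connectedness
argument on the set of regular elements (see \cite[Chapter~III]{Serre}, or
\cite[\S20]{Etingof} for the semisimple case). There are also longer algebraic
proofs, in \cite[\S16]{Hum} and~\cite{Michael}. To apply any of these, one must
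still show that a diagonalizable derivation lies in a Cartan subalgebra, and that
two of them in the same Cartan subalgebra commute.

The closest work in spirit is Hunt's direct proof~\cite{Hunt} that two elements of
the Lie algebra of a compact group have commuting conjugates. His argument
minimizes a function on the group, so it depends on compactness.

\subsection*{Features of the proof}
There are two steps. First, if $t$ is small, then a conjugate of $D$ is a
polynomial in $D+tE$. By symmetry, if $t$ is large, then a conjugate of $E$ is a
polynomial in $D+tE$. Second, these are algebraic statements, and algebra cannot
tell a large transcendental number from a small one. Both statements therefore hold
for the same $t$, and two polynomials in one operator commute. No Cartan
subalgebra, torus, or regular element appears.

The derivative computed in the first step is the one used in the classical proofs
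\cite{Jac,Serre}. A pencil is examined at both of its ends in Kato's proof of the
Motzkin--Taussky theorem \cite[Chapter~II, \S2]{Kato}, and the interchangeability
of generic points is a familiar principle from~\cite{Weil}. To our knowledge, it is
new to obtain conjugacy by exchanging the two ends of the pencil. Our argument for
the diagonalizable and nilpotent parts is the standard one, which goes back to
Chevalley's theory of replicas.

\subsection*{Outline}
Section~\ref{sec:derivations} fixes notation and records the formal properties of
derivations. Section~\ref{sec:perturb} carries out the first step.
Section~\ref{sec:unique} carries out the second and completes the proof.
Section~\ref{sec:chisels}, on which nothing earlier depends, extends the theorem to
all complex chisels and deduces that each chisel has a finest pattern, unique up to
automorphisms of the tensor.

\section{Derivations}
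\label{sec:derivations}

We use undergraduate algebra freely, including the Jordan decomposition of a
complex matrix, the Cayley--Hamilton theorem, and the Chinese remainder theorem in
$\C[x]$. From analysis we need the matrix exponential and the following form of the
inverse function theorem: \emph{if a smooth map between open subsets of
finite-dimensional spaces has surjective derivative at a point, then its image
contains a neighborhood of the image of that point.}

\subsection{Notation}
We identify a tuple of operators on the modes with a block diagonal operator on
$U=U_1\oplus\cdots\oplus U_\ell$. This gives meaning to products, commutators
$[D,E]$, polynomials $p(D)$, exponentials $e^D$, and conjugates $D^X:=X^{-1}DX$.
We regard $\Gamma$ as a linear functional on $U_1\otimes\cdots\otimes U_\ell$, and
on this space we define
\begin{align*}
\widehat{D}&:=\sum_{a=1}^{\ell}1\otimes\cdots\otimes D_a\otimes\cdots\otimes 1,
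&
\widetilde{X}&:=X_1\otimes\cdots\otimes X_\ell.
\end{align*}
Condition~\eqref{eq:der} then reads $\Gamma\widehat{D}=0$, and its solutions form a
vector space $\Der(\Gamma)$. An \emph{automorphism} of $\Gamma$ is an invertible
tuple $X$ with $\Gamma\widetilde{X}=\Gamma$. The automorphisms form a group
$\Aut(\Gamma)$.

\subsection{Derivations exponentiate to automorphisms}
Operators acting on different tensor factors commute, so
\begin{align*}
\widehat{[D,E]}&=[\widehat{D},\widehat{E}],
&
\widehat{D^X}&=\widetilde{X}^{-1}\widehat{D}\widetilde{X},
&
\widetilde{e^D}&=e^{\widehat{D}}.
\end{align*}
Composing each identity with $\Gamma$ shows, for $D,E\in\Der(\Gamma)$ and
$X\in\Aut(\Gamma)$, that
\begin{align}
\label{eq:closure}
[D,E]&\in\Der(\Gamma),
&
D^X&\in\Der(\Gamma),
&
e^D&\in\Aut(\Gamma).
\end{align}

\section{Perturbations}
\label{sec:perturb}

Up to an automorphism, a diagonalizable derivation can be recovered from any nearby
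derivation, whether or not the latter is diagonalizable.

\begin{prop}
\label{prop:local}
Let $D$ be a diagonalizable derivation of $\Gamma$. For every $R\in\Der(\Gamma)$
sufficiently close to $D$, there are $X\in\Aut(\Gamma)$ and $p\in\C[x]$ such that
$D^X=p(R)$.
\end{prop}

\begin{proof}
The map $K\mapsto[D,K]$ is diagonalizable on the space of all operators on $U$,
since the matrix units in an eigenbasis of $D$ are eigenvectors.
By~\eqref{eq:closure} it preserves $\Der(\Gamma)$, so it is diagonalizable there
too. Hence $\Der(\Gamma)$ is the sum of its image and its kernel:
\begin{align}
\label{eq:split}
\Der(\Gamma)&=[D,\Der(\Gamma)]+\mathcal{Z},
&
\mathcal{Z}&:=\{H\in\Der(\Gamma):[D,H]=0\}.
\end{align}

Each $H\in\mathcal{Z}$ preserves the eigenspaces $V_\lambda$ of $D$ on $U$. Let
$\chi_\lambda$ be the characteristic polynomial of $H$ on $V_\lambda$, and let
$\mathcal{O}$ be the set of $H\in\mathcal{Z}$ for which the $\chi_\lambda$ are
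pairwise coprime. This set contains $D$, and it is open in $\mathcal{Z}$ because it
is defined by the nonvanishing of resultants. Given $H\in\mathcal{O}$, choose
$p\in\C[x]$ with $p\equiv\lambda\pmod{\chi_\lambda}$ for every $\lambda$. By
Cayley--Hamilton, $p(H)$ acts on $V_\lambda$ as $\lambda$, so $p(H)=D$.

By~\eqref{eq:closure}, the rule $(K,H)\mapsto e^{-K}He^{K}$ maps
$\Der(\Gamma)\times\mathcal{O}$ into $\Der(\Gamma)$. Its derivative at $(0,D)$ is
$(K,H)\mapsto[D,K]+H$, which is surjective by~\eqref{eq:split}. Thus every
derivation $R$ near $D$ equals $H^X$ for some $H\in\mathcal{O}$ and
$X=e^K\in\Aut(\Gamma)$. With $p$ as above, $p(R)=p(H)^X=D^X$.
\end{proof}

\section{Uniqueness}
\label{sec:unique}

We now apply Proposition~\ref{prop:local} at the two ends of a pencil. The
following statement contains \cite[Theorem~9.2]{BKW}.

\begin{thm}
\label{thm:unique}
Let $\Gamma$ be a tensor on finite-dimensional complex modes.
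\begin{enumerate}
\item[(a)] If $D$ is a derivation of $\Gamma$, then each $D_a$ is in exactly one
way a sum $S_a+N_a$ of commuting operators with $S_a$ diagonalizable and $N_a$
nilpotent. The tuples $S$ and $N$ are derivations of $\Gamma$.

\item[(b)] If $D$ and $E$ are diagonalizable derivations of $\Gamma$, then there is
an automorphism $X$ of $\Gamma$ such that $E^X$ is a derivation and, for every $a$,
the operators $D_a$ and $X_a^{-1}E_aX_a$ are simultaneously diagonalizable.
\end{enumerate}
\end{thm}

\begin{proof}
(a) The first sentence is the Jordan decomposition of a matrix. The operators
$\widehat{S}$ and $\widehat{N}$ commute. The former is diagonal in a product of
eigenbases, and the latter is a sum of commuting nilpotent operators, so is
nilpotent. Composition with either one preserves the space of functionals $\Phi$
with $\Phi\widehat{D}=0$. On that space $\widehat{S}$ acts as $-\widehat{N}$, so its
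action is both diagonalizable and nilpotent, and hence zero. In particular,
$\Gamma\widehat{S}=\Gamma\widehat{N}=0$.
\smallskip

(b) Fix bases of the modes, and let $\F\subset\C$ be the field generated by the
entries of $\Gamma$, $D$, and $E$. As $\F$ is countable, there are arbitrarily
small $t\in\C$ that are transcendental over $\F$. For a small enough such $t$,
Proposition~\ref{prop:local} gives $Y,Z\in\Aut(\Gamma)$ and $p,q\in\C[x]$ with
\begin{align}
\label{eq:ends}
D^Y&=p(D+tE),
&
E^Z&=q(E+tD).
\end{align}

Let $\sigma$ be the automorphism of $\F(t)$ that fixes $\F$ and sends $t$ to $1/t$.
Adjoin to $\F(t)$ the entries of $Z$ and the coefficients of $q$, one at a time,
and extend $\sigma$ at each stage to a field embedding into $\C$. (Send an
algebraic element to a root of the image of its minimal polynomial. Send a
transcendental element to any number transcendental over the image so far, which is
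countable.)

Apply $\sigma$ to entries and coefficients, and put $W:=\sigma(Z)$ and
$q^\sigma:=\sigma(q)$. Since $\sigma$ fixes $\Gamma$, the relations $\det Z\neq0$
and $\Gamma\widetilde{Z}=\Gamma$ show that $W\in\Aut(\Gamma)$. Since $\sigma$ fixes
$D$ and $E$, the second equation in~\eqref{eq:ends} becomes
\begin{align*}
E^W&=q^\sigma(E+t^{-1}D)=q^\sigma\bigl(t^{-1}(D+tE)\bigr).
\end{align*}
Now $D^Y$ and $E^W$ are both polynomials in $D+tE$, so they commute. Hence $D$
commutes with $E^X$, where $X:=WY^{-1}\in\Aut(\Gamma)$. Finally, $E^X$ is a
derivation by~\eqref{eq:closure}, and commuting diagonalizable operators are
simultaneously diagonalizable.
\end{proof}

The effect of $\sigma$ is visible in a small case.

\begin{ex}
Let $\langle\Gamma\mid u,v\rangle=u^{\top}v$ on $\C^2\times\C^2$. Its derivations
are the pairs $(A,-A^{\top})$, and two of them are conjugate under $\Aut(\Gamma)$
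exactly when their first components are similar. Take
\begin{align*}
D_1&=\begin{bmatrix}1&0\\0&-1\end{bmatrix},
&
E_1&=\begin{bmatrix}0&1\\1&0\end{bmatrix},
&
r&=\sqrt{1+t^2}.
\end{align*}
Both $D_1+tE_1$ and $E_1+tD_1$ have eigenvalues $\pm r$, so we may use $p=q=x/r$
in~\eqref{eq:ends}. From $\sigma(r)^2=1+t^{-2}$ we get $\sigma(r)=\pm r/t$.
Therefore $E^W=\pm(D+tE)/r=\pm D^Y$.
\end{ex}

\begin{rem}
The embedding $\sigma$ need not be continuous, and we apply it only to algebraic
relations, never to an exponential or a limit. It need not preserve the real
numbers, so the argument makes no claim about real automorphisms of real tensors.
\end{rem}

\section{Chisels}
\label{sec:chisels}

In~\cite{BKW}, condition~\eqref{eq:der} is varied by means of a \emph{chisel},
which for us is a complex $m\times\ell$ matrix $\ch$. For a row vector
$c\in\C^\ell$, write $cD:=(c_1D_1,\ldots,c_\ell D_\ell)$. A tuple $D$ is a
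\emph{$\ch$-derivation} if $cD\in\Der(\Gamma)$ for every row $c$ of $\ch$, and
$D_a=0$ whenever column $a$ of $\ch$ is zero. These tuples form a vector space
$\Der(\ch,\Gamma)$. So far we have worked with the \emph{universal chisel}
$[1\;\cdots\;1]$.

\subsection{Every chisel inherits the theorem}
Because $X$ in Theorem~\ref{thm:unique} preserves $\Gamma$, we need no algebraic
structure on $\Der(\ch,\Gamma)$ to pass to other chisels. The rescaling used below
comes from \cite[Proposition~9.1]{BKW}.

\begin{coro}
\label{coro:chisels}
For every complex chisel $\ch$, Theorem~\ref{thm:unique} holds with
$\ch$-derivations in place of derivations.
\end{coro}

\begin{proof}
(a) For each row $c$ of $\ch$, the derivation $cD$ has Jordan decomposition
$cS+cN$, so $cS$ and $cN$ are derivations. Also $S_a=N_a=0$ whenever $D_a=0$.

(b) Let $c=(s,s^2,\ldots,s^m)\,\ch$. For all but finitely many $s\in\C$, we have
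$c_a\neq0$ for every nonzero column $a$. Fix such an $s$. The tuples $cD$ and $cE$
are diagonalizable derivations, so $cD$ commutes with $(cE)^X$ for some
$X\in\Aut(\Gamma)$. In each mode either $c_a\neq 0$ or $D_a=E_a=0$, so $D$ commutes
with $E^X$. For each row $b$ of $\ch$, the tuple $b(E^X)=(bE)^X$ is a derivation
by~\eqref{eq:closure}. Thus $E^X$ is a $\ch$-derivation.
\end{proof}

\subsection{The finest pattern is unique}
Suppose that each $D_a$ is diagonalizable, with eigenspaces
$U_{a1},\ldots,U_{ak_a}$ and eigenvalues $\delta_{a1},\ldots,\delta_{ak_a}$. Then
$\widehat{cD}$ acts on the block $U_{1i_1}\otimes\cdots\otimes U_{\ell i_\ell}$ as
the scalar $\sum_ac_a\delta_{ai_a}$. So $cD$ is a derivation exactly when $\Gamma$
vanishes on all blocks where this scalar is nonzero. This is the correspondence
between derivations and sparsity patterns in \cite[Theorems~5.4 and~5.5]{BKW}, with
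the same proof.

By the \emph{pattern} of $D$ we mean the set of indices $(i_1,\ldots,i_\ell)$ of
the blocks on which $\Gamma$ is nonzero. For any tuple $D$, let $k(D)$ be the sum
over $a$ of the number of distinct eigenvalues of $D_a$. Call a diagonalizable
$\ch$-derivation \emph{finest} if it maximizes $k$ among the diagonalizable
$\ch$-derivations.

\begin{coro}
\label{coro:finest}
Let $\ch$ be a complex chisel, and let $D$ be a finest $\ch$-derivation of
$\Gamma$.
\begin{enumerate}
\item[(a)] For every diagonalizable $\ch$-derivation $E$, there is
$X\in\Aut(\Gamma)$ such that each $X_a$ maps every eigenspace of $D_a$ into an
eigenspace of $E_a$.

\item[(b)] If $E$ is also finest, then $X_a$ maps the eigenspaces of $D_a$ onto
those of $E_a$, and the patterns of $D$ and $E$ agree after the eigenspaces are
renumbered.

\item[(c)] There is a nonzero polynomial function on $\Der(\ch,\Gamma)$ such that
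every $\ch$-derivation outside its zero set has a finest diagonalizable part.
\end{enumerate}
\end{coro}

\begin{proof}
Take $X$ from Corollary~\ref{coro:chisels}, so that $D+sE^X$ is a diagonalizable
$\ch$-derivation for every $s\in\C$. For all but finitely many $s$, its eigenspaces
in each mode are the joint eigenspaces of $D$ and $E^X$. As $k(D)$ is maximal, no
eigenspace of any $D_a$ is split, which proves~(a). If $k(E)=k(D)$, then counting
eigenspaces shows that the inclusions in~(a) are equalities. Since $X$ preserves
$\Gamma$, it matches nonzero blocks with nonzero blocks, which proves~(b).

For~(c), the number of distinct eigenvalues of a $d\times d$ matrix $A$ is the rank
of $(\tr A^{i+j})_{0\leq i,j<d}$. Indeed, this matrix is $V^{\top}MV$, where $V$ is
the Vandermonde matrix of the distinct eigenvalues, which has full row rank, and
$M$ is the diagonal matrix of their multiplicities. So $k$ is the rank of a block
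diagonal matrix whose entries are polynomial functions on $\Der(\ch,\Gamma)$.
Choose a largest minor that is not identically zero; then $k$ is maximal wherever
that minor is nonzero. Passing to the diagonalizable part does not change $k$, and
it stays within $\Der(\ch,\Gamma)$ by Corollary~\ref{coro:chisels}.
\end{proof}

\section{Summary}

We have proved the uniqueness theorem of~\cite{BKW} for finite-dimensional complex
tensors without appeal to a conjugacy theorem. Two diagonalizable derivations have
conjugates that are polynomials in one member of the pencil they span, and these
conjugates commute. The conjugating tuples preserve the tensor, so the theorem
passes to every complex chisel, and each such chisel has a finest pattern that is
unique up to automorphisms of the tensor.

\end{document}
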